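# When Does the Wasserstein Loss Have Spurious Local Minima? A Stability Analysis for Every Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $p$-Wasserstein loss between $N$ equally weighted particles and a target that is a finite mixture of densities on smooth $m$-dimensional patches of $\mathbb R^d$. We ask whether all local minima become accurate as $N$ grows. Uniformly over such targets, the answer is yes if and only if $p>1$ or $m=d$. The exceptional case is the Wasserstein-1 loss with lower-dimensional data, the setting for which Wasserstein GANs were designed. For a fixed target on two parallel segments and every $N$, this loss has a nondegenerate local minimum that ignores a mode carrying a quarter of the mass. We also prove that every local minimum attains the optimal rate $N^{-1/m}$ for single-patch targets when $p>1$, and for densities on convex bodies when $p=1$.

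## 1. Introduction

Many methods in generative modeling, clustering and data summarization fit a point cloud to a target distribution $\rho$ by minimizing a transport cost. With no restriction on the positions of the particles, the objective is

$$F(X)=W_p^p(\mu_X,\rho),\qquad \mu_X=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad X=(x_1,\dots,x_N)\in(\mathbb R^d)^N. \tag{1}$$

For $p=2$ this is balanced $k$-means. For $p=1$ it is the Wasserstein GAN objective with an exact discriminator and a particle generator. Arjovsky et al. (2017) advocated that loss because it stays informative for data on low-dimensional sets, illustrated this with parallel segments, and reported no mode collapse in their experiments. Mode-collapsed equilibria have been described for other adversarial losses (Unterthiner et al., 2018; Sun et al., 2020).

The function $F$ is not convex. Mérigot et al. (2021) pointed out that descent could end at a local minimum of high energy, and asked why this is rarely observed. For $p=2$ they exhibited critical points whose error does not vanish with $N$. They also bounded the error of critical points with well-separated particles, at best by $W_2^2\lesssim N^{-1/d}$. Later work on the quadratic loss treats the convergence of Lloyd's iterates to a critical point (Portales et al., 2024) and Langevin exploration (Gu et al., 2026). Work on stable critical points for $p=2$ has been announced in a seminar [Trento], and we claim no priority for that exponent.

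For the sliced quadratic loss, Vauthier et al. (2025) showed that measures containing a segment are unstable, by pushing nearby mass in opposite directions. A Frostman-type bound for local minima of that loss appears in [SW26]. We use perturbations of the same kind, with signs selected by a counting argument. We know of no previous result on the accuracy of the local minima of (1) for $p\ne2$ and $d\ge2$.

**Contributions and outline.** We determine for which exponents and dimensions adding particles removes all inaccurate local minima.

Section 2 fixes the setting. Section 3 derives an inequality satisfied by every local minimum, without using the shape of the transport cells, which need not be convex when $p\neq2$. Section 4 deduces that all local minima converge to the target when $p>1$ or $m=d$, and gives optimal rates for a single mode. Section 5 constructs local minima that drop a mode in all remaining cases. Proofs are in the appendix.

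## 2. Background

**Targets.** We consider mixtures of smoothly parametrized densities.

**Definition 2.1.** Let $1\le m\le d$ and $L\ge1$. A probability measure $\rho$ belongs to $\mathcal C(m,d,L)$ if $\rho=\Phi_\#\nu$, where:

- the latent space $T$ is a disjoint union of at most $L$ convex bodies $\Omega_a\subset\mathbb R^m$, each of diameter at most $L$ and volume at least $1/L$;
- $\nu$ has a density on $T$ with values in $[1/L,L]$;
- on each $\Omega_a$, the map $\Phi$ is $C^2$ with values in $\mathbb R^d$, satisfies $|\Phi|,\|D\Phi\|,\|D^2\Phi\|\le L$, and obeys $|\Phi(t)-\Phi(t')|\ge|t-t'|/L$.

The sets $\Phi(\Omega_a)$ are the *modes* of $\rho$. They may overlap or be far apart.

Throughout, $1\le p<\infty$ and

$$r=N^{-1/m},\qquad \kappa=\max(2-p,0).$$

The symbols $\lesssim$, $c$, $C$ involve only constants depending on $p,m,d,L$, and further dependence is shown by a subscript. Lebesgue measure is written $|U|$. Every cloud satisfies $W_p(\mu_X,\rho)\gtrsim r$ (Appendix A.1).

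**Semi-discrete optimal transport.** A transport plan is a decomposition $\nu=\sum_i\nu_i$ into nonnegative measures of mass $1/N$. Its cost is $\sum_i\int|x_i-\Phi|^p\,d\nu_i$. Kantorovich duality (Santambrogio, 2015, Chapter 1) gives

$$F(X)=\max_{\psi\in\mathbb R^N}\ \int\min_i\big(|x_i-\Phi|^p-\psi_i\big)\,d\nu+\frac1N\sum_i\psi_i. \tag{2}$$

Given $X$, we fix an optimal plan and an optimal $\psi$, and define on $T$

$$R_i=|x_i-\Phi|,\qquad g_i=R_i^p-\psi_i,\qquad u=\min_i g_i,\qquad v_i=pR_i^{p-2}(x_i-\Phi).$$

Then $u=g_i$ on $\operatorname{spt}\nu_i$, and $\nabla u=\nabla g_i$ holds $\nu_i$-almost everywhere. Let

$$R_*=\max_i\max_{\operatorname{spt}\nu_i}R_i$$

be the longest distance over which mass is moved. On each $\Omega_a$ we have $\operatorname{Lip}(u)\lesssim R_*^{p-1}$.

## 3. Stable point clouds

Our positive results need only a second-order condition.

**Definition 3.1.** A cloud $X$ is *stable* if, for every $h\in(\mathbb R^d)^N$,

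$$\liminf_{\tau\to0^+}\ \tau^{-2}\big(F(X+\tau h)-F(X)\big)\ge0.$$

Local minima are stable, and so are critical points with a positive semidefinite Hessian. In this section $X$ is stable, and we assume $p>1$ or $m\ge2$.

**First-order conditions.** Keeping the plan fixed gives an upper bound on $F$ that is exact at $X$. Its gradient must vanish, so

$$\int v_i\,d\nu_i=0\qquad\text{for every }i. \tag{3}$$

Thus $x_i$ is a weighted average of $\Phi$ over $\operatorname{spt}\nu_i$, and $R_*\lesssim1$. We attach two numbers to each particle:

$$a_i=\int R_i^{p-2}\,d\nu_i,\qquad b_i=N\int R_i^{p-1}\,d\nu_i.$$

The first bounds the curvature of the cost when the plan is frozen. The second measures the size of the forces that cancel in (3).

A *region* is either $T$, or the intersection of some $\Omega_a$ with a closed ball centered in $\Omega_a$. For a region of the second kind, called convex, put

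$$K(U)=\sum_i\int_UR_i^{p-2}\,d\nu_i+R_*^{p-1}(\operatorname{diam}U)^{m-1},$$

and put $K(T)=\sum_aK(\Omega_a)$. Appendix A.1 gives

$$a_i\lesssim r^{-\kappa}/N,\qquad K(T)\lesssim r^{-\kappa}. \tag{4}$$

**Stability forces regularity.** When the particles move, reassigning mass lowers the cost, and stability limits this gain. As a result, the variation of the potential $u$ cannot oscillate much.

**Proposition 3.2.** *Let $|h_i|\le1$ for all $i$. For each $\tau>0$ there are a continuous function $f$ and a nonnegative measure $J$ on $T$ such that, as $\tau\to0$:*

*(a) $J(T)\lesssim\sum_ia_i|h_i|^2+o(1)$.*

*(b) $\min_{w\in\mathbb R}\int|f-\langle v_i,h_i\rangle-w|\,d\nu_i=o(1)$ for every $i$.*

*(c) For each fixed $\lambda>0$, uniformly over convex regions $U$ and $z\in\mathbb R^m$,*

$$\int_{U\cap(U-z)}|f(t+z)-f(t)|\,dt\lesssim|z|\Big(\frac{J(U)}\lambda+\lambda K(U)\Big)+o(1).$$

**Counting perturbations.** By (b), the function $f$ records the direction in which each particle was pushed. By (c), it is close to a piecewise constant function. Functions with few pieces cannot record all choices of directions, which leads to our main inequality.

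**Proposition 3.3.** *There is $n_0\lesssim1$ with the following property. Let $U$ be a region and let $I$ be a set of $n\ge n_0$ indices with $\operatorname{spt}\nu_i\subset U$. Then*

$$\min_{i\in I}b_i\ \lesssim\ \frac Nn\Big(\frac{|U|}n\Big)^{1/m}\Big(K(U)\sum_{i\in I}a_i\Big)^{1/2}. \tag{5}$$

The proofs are in Appendices B.1 and B.2.

## 4. Convergence of stable point clouds

### 4.1 Main results

Taking all particles in (5) and using (4) gives $\min_ib_i\lesssim r^{1-\kappa}$. This tends to zero exactly when $p>1$. At $p=1$ both sides are of order one, and the geometry of the target decides the outcome.

**Theorem 4.1 (No mode is dropped).** *Let $\rho\in\mathcal C(m,d,L)$ and let $X$ be stable.*

*(a) If $p>1$, then $W_p^p(\mu_X,\rho)\lesssim N^{-2\min(p-1,1)/(3m)}$.*

*(b) If $p=1$ and $m=d$, then $W_1(\mu_X,\rho)\le\omega_N$, where $\omega_N\to0$ depends only on $N,d,L$.*

For a single mode we obtain the optimal rate, even for the longest transport distance.

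**Theorem 4.2 (Optimal rate).** *Let $\rho\in\mathcal C(m,d,L)$ have one mode. Assume either that $p>1$, or that $p=1$, $m=d\ge2$ and $\Phi=\mathrm{Id}$. Then every stable $X$ satisfies*

$$W_\infty(\mu_X,\rho)\le R_*\lesssim N^{-1/m}.$$

*In particular, $F(X)\le C\min F$ at every local minimum, for every $N$.*

These theorems are proved in Appendices B.5 and B.6.

### 4.2 Technical tools

Inequality (5) does not exclude a bounded number of misplaced particles, such as one at the center of a spherical target. Perturbing a single particle does.

**Lemma 4.3.** *Let $p>1$ and let $\rho$ have one mode. For every $\eta>0$ there is $N_0\lesssim_\eta1$ such that, for $N\ge N_0$, every particle of a stable cloud is within distance $\eta$ of $\operatorname{spt}\rho$.*

For $p=1$ we need to improve the bound $a_i\lesssim1/(Nr)$. For $0<\theta<1$, call particle $i$ *$\theta$-anchored* if $a_i\ge\theta/(Nr)$. A *ray* of particle $i$ is a segment from $x_i$ to a point of $\Phi(\operatorname{spt}\nu_i)$. In full dimension, few anchored particles have long rays.

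**Lemma 4.4.** *Let $p=1$, $m=d\ge2$ and $r\le\ell\le R$. A ball of radius $R$ contains at most $C_\theta R^m/(\ell r^{m-1})$ particles that are $\theta$-anchored and have a ray of length at least $\ell$.*

## 5. Lower-dimensional targets: stable mode dropping for $W_1$

### 5.1 Two parallel segments

In positive codimension a ray can leave the support, and Lemma 4.4 fails. Since the force $v_i$ has unit length, nearby mass can hold a particle against the pull of a distant mode. The resulting equilibrium can be stable.

**Theorem 5.1.** *Let $p=1$ and $0<\varepsilon\le1/4$. Let $\rho$ give mass $1-\varepsilon$ uniformly to $[0,1]\times\{0\}$ and mass $\varepsilon$ uniformly to $[0,1]\times\{1\}$. For every $N$ there is $0<z<1/(16N)$ such that*

$$x_i^*=\Big(\frac{2i-1}{2N},\,z\Big),\qquad i=1,\dots,N,$$

*is a strict local minimum of $F$. The function $F$ is smooth near $X^*$ and its Hessian at $X^*$ is positive definite. Moreover,*

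$$F(X^*)\ge\frac{15}{16}\,\varepsilon,\qquad\text{while}\qquad\min F\le\frac4N.$$

Gradient descent with a small step therefore converges to $X^*$ from an open set of initial clouds, and never reaches the upper segment. By Theorem 4.1(a), raising the exponent to any $p>1$ removes all such minima for this target once $N$ is large.

### 5.2 Every intrinsic dimension

If the density may depend on $N$ within fixed bounds, the same phenomenon occurs for all $m<d$.

**Proposition 5.2.** *Let $p=1$ and $m<d$. There is $L_0(m)$ such that, for all large integers $k$ and $N=k^m$, some $\rho\in\mathcal C(m,d,L_0)$ admits a strict local minimum with $F\ge(1-1/k)/4$.*

The constructions are in Appendices B.7 and B.8. Together with Theorem 4.1, they give the classification.

**Corollary 5.3.** *Let $L\ge L_0(m)$. Let $E_N$ be the supremum of $W_p(\mu_X,\rho)$ over $\rho\in\mathcal C(m,d,L)$ and local minima $X$ of $F$. Then*

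$$E_N\to0\quad\Longleftrightarrow\quad p>1\ \text{ or }\ m=d.$$

## 6. Conclusion

Adding particles removes the inaccurate local minima of the Wasserstein loss, except for the exponent one with targets of positive codimension.

The results have limitations. They concern free particles and the exact population loss, so they do not cover minima created by a network parametrization or by sampling. Our constants depend on the ambient dimension, and the neighborhoods in Section 5 shrink with $N$.

Two questions remain open. We do not know the sharp exponent in Theorem 4.1(a) for several modes. We also do not know for which $m\ge2$ a single smooth target has mode-dropping local minima for all $N$, as happens for $m=1$.

## A. Some useful results

### A.1 Elementary estimates

For $y\ne0$ and $k\in\mathbb R^d$,

$$0\le|y+k|^p-|y|^p-p|y|^{p-2}\langle y,k\rangle\lesssim|y|^{p-2}|k|^2+\mathbf 1_{p>2}|k|^p. \tag{6}$$

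The lower bound is convexity. The upper bound follows from concavity of $s\mapsto s^{p/2}$ if $p\le2$, and from Taylor's formula otherwise.

Definition 2.1 gives $\rho(B(x,s))\lesssim s^m$. So any $N$ balls of radius $cr$ carry at most half of the mass, and $W_p(\mu_X,\rho)\gtrsim r$. If $0<\kappa<m$ and $\nu'\le\nu$ has mass $M$, then

$$\int R_i^{-\kappa}\,d\nu'\le\int_0^\infty\min(M,Cs^{-m/\kappa})\,ds\lesssim M^{1-\kappa/m}. \tag{7}$$

This proves (4) for $p<2$. For $p\ge2$, (4) follows from $R_i\lesssim1$.

Contracting a convex set toward one of its points shows that every convex region satisfies

$$|U\cap B(t,\delta)|\gtrsim\delta^m\qquad(t\in U,\ \delta\le\operatorname{diam}U). \tag{8}$$

### A.2 Sign vectors far from a subspace

**Lemma A.1.** *If $V\subset\mathbb R^n$ is a subspace of dimension at most $n/50$, there is $\epsilon\in\{\pm1\}^n$ such that every $y\in V$ has $\epsilon_iy_i\le0$ for at least $n/4$ indices.*

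*Proof.* Assume $k=\dim V\ge1$. The sets $\{i:y_i>0\}$, $y\in V$, form a family of VC dimension at most $k$. By Sauer's lemma there are at most $(en/k)^k\le(50e)^{n/50}<e^{n/8}$ of them. By Hoeffding's inequality, a uniformly random subset differs from a given one in fewer than $n/4$ places with probability at most $e^{-n/8}$. Hence some subset differs from each of them in at least $n/4$ places. Let $\epsilon_i=1$ exactly on that subset. ∎

## B. Proofs

### B.1 Proof of Proposition 3.2

Let $\psi^\tau$ be optimal in (2) for $X+\tau h$. Define

$$g_i^\tau=|x_i+\tau h_i-\Phi|^p-\psi_i^\tau,\qquad u^\tau=\min_ig_i^\tau,\qquad G_i=g_i^\tau-u^\tau\ge0,$$

$$f=\frac{u^\tau-u}\tau,\qquad J=\sum_i\big(\tau^{-2}G_i+|h_i|^2R_i^{p-2}\big)\nu_i.$$

By (2), then by (3), (6) and stability,

$$\sum_i\int G_i\,d\nu_i=\sum_i\int|x_i+\tau h_i-\Phi|^p\,d\nu_i-F(X+\tau h)\le C\tau^2\sum_ia_i|h_i|^2+o(\tau^2).$$

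This is (a). On $\operatorname{spt}\nu_i$ we have $\tau f=g_i^\tau-g_i-G_i$, so (b) follows from (6) and the last display.

For (c), first take $|z|\le\lambda\tau$, and write $U_z=U\cap(U-z)$. Put

$$\beta(t)=u(t)+\langle\nabla u(t),z\rangle-u(t+z),$$

$$E_i=C\tau^2(|h_i|^2+\lambda^2)R_i^{p-2}+C\mathbf 1_{p>2}(1+\lambda)^p\tau^p.$$

Expand around $x_i-\Phi(t)$ using (6), the bound on $D^2\Phi$, and $R_i^{p-1}\lesssim R_i^{p-2}$. For $\nu_i$-almost every $t\in U_z$, this shows that both $g_i(t+z)-g_i(t)$ and $g_i^\tau(t+z)-g_i^\tau(t)$ are at most $\langle\nabla u(t),z\rangle+E_i(t)$.

Since $u\le g_i$ with equality at $t$, the first bound gives $\beta+E_i\ge0$. Since $u^\tau\le g_i^\tau$, the second then gives

$$\tau\big(f(t+z)-f(t)\big)_+\le G_i(t)+E_i(t)+\beta(t). \tag{9}$$

To integrate $\beta$, set $s=|z|$. Let $\varphi:[0,\ell]\to\mathbb R$ be the restriction of $u$ to a chord of $U$ with direction $z$ and length $\ell\ge s$. Along this chord,

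$$\int_0^{\ell-s}\beta=\int_0^s\big(\varphi-\varphi(0)\big)-\int_{\ell-s}^{\ell}\big(\varphi-\varphi(\ell-s)\big)\le s^2\operatorname{Lip}(u).$$

Therefore $\int_{U_z}\beta\,dt\le C\lambda^2\tau^2R_*^{p-1}(\operatorname{diam}U)^{m-1}$.

Average (9) over $i$ with the weights $d\nu_i/d\nu$, and integrate over $U_z$ with respect to Lebesgue measure. The same estimate for $-z$ controls the negative part. We obtain

$$\int_{U_z}|f(t+z)-f(t)|\,dt\lesssim\tau\big(J(U)+\lambda^2K(U)+o(1)\big).$$

For general $z$, divide the translation into $\lceil|z|/(\lambda\tau)\rceil$ equal steps. By convexity the intermediate points stay in $U$, and summing proves (c). ∎

### B.2 Proof of Proposition 3.3

Let $b=\min_{i\in I}b_i$ and $A=\sum_{i\in I}a_i$. For each $i\in I$, choose a coordinate vector $e_i$ with

$$\sigma_i:=\int|\langle v_i,e_i\rangle|\,d\nu_i\ge\frac{b_i}{dN}.$$

Let $\phi_i$ be $\operatorname{sgn}\langle v_i,e_i\rangle$ minus its $\nu_i$-average, and let $\Lambda_i(g)=\int\phi_ig\,d\nu_i$. Using (3),

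$$|\phi_i|\le2,\qquad\Lambda_i(1)=0,\qquad\Lambda_i(\langle v_i,e_i\rangle)=\sigma_i. \tag{10}$$

Set $\delta=C_0(|U|/n)^{1/m}$. Partition each convex component of $U$ into the Voronoi cells of a maximal $\delta$-separated set. Choose $C_0$ large, and then $n_0$ large enough for (8) to apply. There are then at most $n/50$ cells, each of diameter at most $2\delta$ and volume $\gtrsim\delta^m$.

The vectors $(\Lambda_i(g))_{i\in I}$, with $g$ constant on each cell, form a subspace of dimension at most $n/50$. Take $\epsilon$ from Lemma A.1. Apply Proposition 3.2 with $h_i=\epsilon_ie_i$ for $i\in I$ and $h_i=0$ otherwise. Let $\bar f$ be the cellwise average of $f$.

By (b) and (10), $\epsilon_i\Lambda_i(f)=\sigma_i+o(1)$. On the other hand, $\epsilon_i\Lambda_i(\bar f)\le0$ for at least $n/4$ indices. Hence

$$\frac{nb}{4dN}-o(1)\le\sum_{i\in I}|\Lambda_i(f-\bar f)|\le2\int_U|f-\bar f|\,d\nu.$$

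Summing over cells $Q$ and integrating (c) over $|z|\le2\delta$ gives

$$\int_U|f-\bar f|\,d\nu\lesssim\delta^{-m}\sum_Q\int_Q\!\int_Q|f(t)-f(t')|\,dt\,dt'\lesssim\delta\Big(\frac A\lambda+\lambda K(U)\Big)+o(1).$$

Take $\lambda=(A/K(U))^{1/2}$ and let $\tau\to0$. ∎

### B.3 Proof of Lemma 4.3

Suppose $R_i\ge\eta$ on $T$. Then $a_i\lesssim_\eta1/N$ and $\sigma_i\gtrsim_\eta1/N$, in the notation of B.2. Apply Proposition 3.2, moving only particle $i$, in the direction $e_i$.

Let $U_{t,\delta}=T\cap B(t,\delta)$, and let $f_\delta(t)$ be the average of $f$ over this set. For $\delta\lesssim1$, (c) and (8) give

$$|f_\delta(t)-f_{2\delta}(t)|\lesssim\delta^{1-m}\Big(\frac{J(U_{t,2\delta})}\lambda+\lambda K(U_{t,2\delta})\Big)+o(1).$$

We have $K(U_{t,2\delta})\lesssim r^{-\kappa}\delta^{m-1}$. This is immediate for $p\ge2$. For $p<2$ it follows from (7), $\kappa<1$, and

$$\sum_j\nu_j(U)^{1-\kappa/m}\le N^{\kappa/m}\nu(U)^{1-\kappa/m}.$$

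By Fubini's theorem, $\int J(U_{t,2\delta})\,d\nu_i(t)\lesssim\min(\delta,r)^mJ(T)$. Also $\delta^{1-m}\min(\delta,r)^m\le r$. With $\lambda=r^{(1+\kappa)/2}$ we get

$$\int|f_\delta-f_{2\delta}|\,d\nu_i\lesssim_\eta N^{-1}r^{(1-\kappa)/2}+o(1).$$

At $\delta_0=N^{-3}$, (c) with $\lambda=1$ gives $\int|f-f_{\delta_0}|\,d\nu\lesssim_\eta N^{-2}+o(1)$. After $O(\log N)$ doublings, $f_\delta$ is constant, so $\Lambda_i(f_\delta)=0$. Since $\Lambda_i(f)=\sigma_i+o(1)$, letting $\tau\to0$ yields

$$1\lesssim_\eta r^{(1-\kappa)/2}\log N+N^{-1}.$$

This fails for large $N$. ∎

### B.4 Proof of Lemma 4.4

The function $\hat u(y)=\min_i(|y-x_i|-\psi_i)$ is 1-Lipschitz on $\mathbb R^d$. At the far end $y$ of a ray of particle $i$, we have $\hat u(y)=|y-x_i|-\psi_i$, while $\hat u(x_i)\le-\psi_i$. So $\hat u$ increases at unit speed along every ray. For each particle being counted, let $e_i$ be the direction of a ray of length at least $\ell$.

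*Step 1: anchored particles have a short ray in another direction.* The mass at distance more than $2r/\theta$ from $x_i$ contributes at most $\theta/(2Nr)$ to $a_i$. By (7),

$$\nu_i\{R_i\le2r/\theta\}\gtrsim_\theta r^m. \tag{11}$$

The target has bounded density in $\mathbb R^d$ and $d\ge2$. This mass therefore cannot all lie within $c_\theta r$ of the line $x_i+\mathbb Re_i$. Choose a ray $[x_i,x_i+q_i]$ with $|q_i|\le2r/\theta$ whose endpoint is at least that far from the line.

The function $D_i(s)=s+|q_i|-|se_i+q_i|$ is nondecreasing. By scaling and compactness there is $\gamma\in(0,1]$, with $\gamma\gtrsim_\theta1$, such that

$$D_i(s)\ge\gamma r\qquad(s\ge r). \tag{12}$$

*Step 2: long rays that come close have nearby origins.* Suppose $P=x_i+se_i$ and $P'=x_j+s'e_j$ satisfy $\ell/3\le s'\le s\le2\ell/3$ and $\Delta:=|P-P'|\le\gamma r/5$. We first recall the usual estimate on ray directions (Caffarelli et al., 2002). With $a=\ell/3$,

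$$4a=\hat u(P+ae_i)-\hat u(P'-ae_j)+\hat u(P'+ae_j)-\hat u(P-ae_i)\le2\sqrt{a^2|e_i+e_j|^2+\Delta^2}.$$

Hence $|e_i-e_j|\le\Delta/a$. Writing $\sigma=s-s'$, we deduce

$$|x_j-x_i-\sigma e_j|\le3\Delta,\qquad\hat u(x_j)-\hat u(x_i)\ge\sigma-\Delta.$$

It follows that

$$\sigma+|q_j|-\Delta\le\hat u(x_j+q_j)-\hat u(x_i)\le|\sigma e_j+q_j|+3\Delta.$$

Thus $D_j(\sigma)\le4\Delta<\gamma r$. By (12), $\sigma<r$, and so $|x_i-x_j|\le2r$.

*Step 3: packing.* By (11), a ball of radius $2r$ contains at most $C_\theta$ anchored particles. Step 2 shows that the $\gamma r/10$-neighborhoods of the segments $x_i+[\ell/3,2\ell/3]e_i$ overlap at most $C_\theta$ times. Each has volume $\gtrsim_\theta\ell r^{m-1}$, and all lie in a ball of radius $3R$. ∎

### B.5 Proof of Theorem 4.1

(a) Order the particles so that $b_1\ge\dots\ge b_N$. Apply (5) to the first $n\ge n_0$ of them, with $U=T$. By (4),

$$b_n\lesssim r^{1-\kappa}(N/n)^{1/2+1/m}\le r^{1-\kappa}(N/n)^{3/2}.$$

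Since $R_*\lesssim1$ and $b_n\lesssim1$,

$$F(X)\lesssim\frac1N\sum_nb_n\lesssim\frac{n_0}N+\int_0^1\min(1,r^{1-\kappa}s^{-3/2})\,ds\lesssim r^{2(1-\kappa)/3}.$$

Finally, $1-\kappa=\min(p-1,1)$.

(b) Let $m=d\ge2$ and suppose $F(X)\ge\eta$. At least $c\eta N$ particles then have a ray of length at least $\eta/2$. By Lemma 4.4, at most $C_{\theta,\eta}Nr$ of them are $\theta$-anchored. For $N$ large in terms of $\theta$ and $\eta$, at least $c\eta N/2$ particles are therefore not anchored.

Apply (5) to these particles, with $U=T$. As $b_i=1$,

$$1\lesssim_\eta r\Big(\frac1r\cdot\frac\theta r\Big)^{1/2}=\sqrt\theta.$$

This is a contradiction if $\theta$ was chosen small in terms of $\eta$. Hence $F(X)<\eta$ for all sufficiently large $N$, uniformly in $\rho$ and $X$.

If $m=d=1$, let $Q$ be the quantile function of $\rho$. On the cone $x_1\le\dots\le x_N$,

$$F(X)=\sum_i\int_{(i-1)/N}^{i/N}|x_i-Q(s)|\,ds$$

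is convex. A stable cloud is thus a global minimum, whose value is at most $2L/N$. ∎

### B.6 Proof of Theorem 4.2

Assume that $R_*/r$ exceeds a large constant, since otherwise there is nothing to prove. We use two facts repeatedly. Each $\operatorname{spt}\nu_i$ has diameter $\lesssim R_*$. Consequently, at most $CNR_*^m$ of the $\nu_i$ charge a given ball of radius $O(R_*)$.

In both cases we first show that one long transport forces many others, in the spirit of Bouchitté et al. (2007).

**Case $p>1$.** Choose $i$ and $t\in\operatorname{spt}\nu_i$ with $R_i(t)=R_*$. We claim that some $t'\in T$ has $R_i(t')\le R_*/2$.

By (3), $x_i=\int\Phi\,d\pi$ for a probability measure $\pi$ on $\operatorname{spt}\nu_i$. Taylor's formula at the barycenter $t'$ of $\pi$ gives $R_i(t')\le C_1R_*^2$. This proves the claim when $R_*\le1/(2C_1)$. Otherwise, use Lemma 4.3 with $\eta=1/(4C_1)$. It applies because $R_*\lesssim1$ and $R_*/r$ is large.

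Now $|t-t'|\lesssim R_*$ and

$$u(t)-u(t')\ge g_i(t)-g_i(t')\ge R_*^p/2.$$

As $\operatorname{Lip}(u)\lesssim R_*^{p-1}$, a gap of $R_*^p/4$ persists between the $cR_*$-neighborhoods of $t$ and $t'$. The $L^1$ Poincaré inequality on the convex set $U_0=T\cap B(t,CR_*)$ gives

$$\sum_j\int_{U_0}R_j^{p-1}\,d\nu_j\gtrsim\int_{U_0}|\nabla u|\,dt\gtrsim R_*^{m+p-1}.$$

At most $CNR_*^m$ terms are nonzero, and each is at most $R_*^{p-1}/N$. So there is a set $I$ of $n\gtrsim NR_*^m$ particles with $b_j\gtrsim R_*^{p-1}$, whose measures $\nu_j$ are all supported in a region $U$ of diameter $O(R_*)$.

Let $\varrho=R_*$ if $p\ge2$, and $\varrho=r$ if $p<2$. Then $a_j\lesssim\varrho^{p-2}/N$ for every $j$. Both $\sum_{j\in I}a_j$ and $K(U)$ are therefore $\lesssim R_*^m\varrho^{p-2}$. Inequality (5) becomes

$$R_*^{p-1}\lesssim r\varrho^{p-2},$$

which gives $R_*\lesssim r$ for either value of $\varrho$.

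**Case $p=1$, $\Phi=\mathrm{Id}$.** All particles lie in $T$, and (3) reads $\int\nabla u\,d\nu_j=0$. Let $S\subset T$ be a ray of length $R_*$ and direction $e$. For a small constant $\beta$, let

$$V=T\cap\{\operatorname{dist}(\cdot,S)\le\beta R_*\},\qquad\chi=\Big(1-\frac{\operatorname{dist}(\cdot,S)}{\beta R_*}\Big)_+.$$

The function $u-\langle e,\cdot\rangle$ is constant on $S$, so it oscillates by at most $4\beta R_*$ on the convex set $V$. Integrating along chords parallel to $e$ gives the first estimate below, and (8) gives the second:

$$\int_V(1-\partial_eu)\,dt\lesssim\beta^mR_*^m,\qquad\int\chi\,d\nu\gtrsim\beta^{m-1}R_*^m.$$

Since $1-\partial_eu\ge0$, we can fix $\beta$ so that $\int\chi\,\partial_eu\,d\nu\gtrsim R_*^m$. By (3),

$$R_*^m\lesssim\sum_{j:\nu_j(V)>0}\int\big(\chi-\chi(x_j)\big)\partial_eu\,d\nu_j\lesssim\frac1{R_*}\sum_{j:\nu_j(V)>0}\int R_j\,d\nu_j.$$

As before, at least $cNR_*^m=c(R_*/r)^m$ of these particles have a ray of length at least $cR_*$. By Lemma 4.4, at most $C_\theta(R_*/r)^{m-1}$ of them are $\theta$-anchored.

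If $R_*/r$ is large in terms of $\theta$, at least half are not anchored. Their measures are supported in a region $U$ of diameter $O(R_*)$, with $K(U)\lesssim R_*^m/r$, and their $a_j$ sum to at most $C\theta R_*^m/r$. Then (5) gives $1\lesssim\sqrt\theta$, which is false for a small constant $\theta$. Hence $R_*\lesssim r$. ∎

### B.7 Proof of Theorem 5.1

Write $\alpha=1-\varepsilon$, $a=1/(2N)$, $z_1=z$ and $z_2=1-z$. For $k=1,2$ put

$$c_k=\frac a{\sqrt{a^2+z_k^2}},\qquad s_k=\frac{z_k}{\sqrt{a^2+z_k^2}},\qquad A_k=\operatorname{arsinh}\frac a{z_k}.$$

*Choice of height.* We require

$$\alpha z_1A_1=\varepsilon z_2A_2. \tag{13}$$

As $z\to0$, the left side tends to zero and the right side has a positive limit. At $z=a/8$, since $\operatorname{arsinh}8>2.77$, the left side exceeds $a/4$, while the right side is at most $\varepsilon a\le a/4$. So (13) has a solution $z\in(0,a/8)$. For this solution, $0.99<c_1<1$, $A_1>2.77$, $s_1<1/8$ and $0<c_2<c_1$. In particular,

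$$c_1(A_1-c_1)>1.75>(9/8)^2>(s_1+s_2)^2. \tag{14}$$

*The loss near $X^*$.* For $i<j$ and $y\in\{0,1\}$, the function

$$t\mapsto|x_i-(t,y)|-|x_j-(t,y)|$$

has strictly positive derivative on $[0,1]$ when $X=X^*$. This remains true for $X$ near $X^*$. By the usual exchange argument, an optimal plan then assigns consecutive intervals of each segment to $x_1,\dots,x_N$, in that order.

The mass constraints force the endpoints of these intervals to have the form

$$t_i=\frac iN+\frac{q_i}\alpha,\qquad t_i'=\frac iN-\frac{q_i}\varepsilon,\qquad q_0=q_N=0.$$

Thus $F(X)=\min_qG(X,q)$, over the $q$ for which the endpoints are ordered, where

$$G(X,q)=\sum_i\Big(\alpha\int_{t_{i-1}}^{t_i}|x_i-(t,0)|\,dt+\varepsilon\int_{t'_{i-1}}^{t'_i}|x_i-(t,1)|\,dt\Big).$$

For fixed $X$, the derivative $\partial_{q_i}G$ depends only on $q_i$ and is strictly increasing. So $G$ is strictly convex in $q$. By symmetry and (13), all first derivatives of $G$ vanish at $(X^*,0)$.

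Direct differentiation shows that the nonzero second derivatives there are

$$\partial^2_{q_i}G=\Gamma:=\frac{2c_1}\alpha+\frac{2c_2}\varepsilon,$$

$$\nabla^2_{x_i}G=2\operatorname{diag}\big(\alpha c_1+\varepsilon c_2,\ \alpha(A_1-c_1)+\varepsilon(A_2-c_2)\big),$$

$$\nabla_{x_i}\partial_{q_i}G=(-\bar c,\ \bar s),\qquad\nabla_{x_{i+1}}\partial_{q_i}G=(-\bar c,\ -\bar s),$$

with $\bar c=c_1-c_2$ and $\bar s=s_1+s_2$. By the implicit function theorem, $F$ is smooth near $X^*$ and $\nabla F(X^*)=0$.

*The Hessian.* For $h_i=(\xi_i,\eta_i)$, eliminating $q$ gives

$$\nabla^2F[h,h]=\sum_i\nabla^2_{x_i}G[h_i,h_i]-\frac1\Gamma\sum_{i<N}\big((-\bar c\xi_i+\bar s\eta_i)-(\bar c\xi_{i+1}+\bar s\eta_{i+1})\big)^2.$$

By $(x-y)^2\le2x^2+2y^2$ and the parallelogram identity, the last sum is at most $4\sum_i(\bar c^2\xi_i^2+\bar s^2\eta_i^2)$. Using $\Gamma\ge2c_1/\alpha$, $0<\bar c<c_1$ and $A_2\ge c_2$, we obtain

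$$\nabla^2F[h,h]\ge2\varepsilon c_2\sum_i\xi_i^2+\frac{2\alpha}{c_1}\big(c_1(A_1-c_1)-\bar s^2\big)\sum_i\eta_i^2.$$

This is positive definite by (14).

*The values.* All mass on the upper segment travels at least $1-z\ge15/16$. For the bound on $\min F$, traverse the two segments in turn, cut the mass into $N$ equal consecutive pieces, and put one particle in each. The diameters of the pieces sum to at most $2+\sqrt2$. ∎

### B.8 Proof of Proposition 5.2

It suffices to treat $d=m+1$. Indeed, projecting a cloud onto a subspace containing the target strictly lowers $F$ whenever it moves a particle. Constants in this proof depend only on $m$.

Divide $[0,1]^m$ into $N$ cubes $Q_i$ of side $r=1/k$ and centers $t_i$. For $0<\eta\le1/2$, let $w$ be the probability density on $[-\frac12,\frac12]^m$ that equals $\eta$ outside $B(0,1/4)$ and is constant inside. The inner value lies in $[1,C]$. Let $\rho$ have density $\frac34w((t-t_i)/r)$ on $Q_i\times\{0\}$, and density $\frac14$ on $[0,1]^m\times\{1\}$.

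Let $\Psi_i(x)$ be the cost of sending the mass of $Q_i\times\{0,1\}$ to $x$. At $x_i=(t_i,r\zeta)$ its horizontal gradient vanishes by symmetry. Its vertical derivative is $r^m$ times

$$\frac34\int\frac{\zeta\,w(s)\,ds}{\sqrt{\zeta^2+|s|^2}}-\frac14\int\frac{(1-r\zeta)\,ds}{\sqrt{(1-r\zeta)^2+r^2|s|^2}}.$$

At $\zeta=1$ the first term is at least $\frac38\cdot\frac4{\sqrt{17}}>\frac14$. It tends to zero as $\zeta\to0$, uniformly in $\eta$. For small $r$ we can therefore choose $\zeta\in[c,1]$ with $\nabla\Psi_i(x_i)=0$.

The integrand of $\Psi_i$ is convex in $x$. By scaling and compactness in $\zeta$, the central ball of the lower cube alone contributes at least $cr^{m-1}\mathrm{Id}$ to the Hessian. Hence, for small $h_i$,

$$\Psi_i(x_i+h_i)\ge\Psi_i(x_i)+cr^{m-1}|h_i|^2, \tag{15}$$

with $c$ independent of $\eta$.

Now use (2) for $X+h$ with $\psi_i=-h_{i,d}$, where $h_{i,d}$ is the vertical component of $h_i$. With $g_i^h(y)=|x_i+h_i-y|+h_{i,d}$, this gives

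$$F(X+h)\ge\sum_i\Psi_i(x_i+h_i)-\sum_i\int_{Q_i\times\{0,1\}}\big(g_i^h-\min_jg_j^h\big)\,d\rho. \tag{16}$$

At $h=0$ the last sum vanishes, so $F(X)=\sum_i\Psi_i(x_i)$. For $h$ small in terms of $N$, only cubes touching $Q_i$ can attain the minimum over $Q_i\times\{0,1\}$. Let $H_i$ be the largest $|h_j|$ among these cubes, including $Q_i$, so that $\sum_iH_i^2\lesssim\sum_i|h_i|^2$. For $t\in Q_i$ and $j\neq i$,

$$|t-t_j|^2-|t-t_i|^2\ge2r\operatorname{dist}(t,\partial Q_i).$$

On the lower sheet this gives $g_j^0-g_i^0\gtrsim\operatorname{dist}(t,\partial Q_i)$ for touching cubes, and the perturbation changes each function by at most $2H_i$. The integrand in (16) is thus $O(H_i)$. It is supported in a boundary layer of width $O(H_i)$, where the density is at most $\eta$. Its integral is $O(\eta r^{m-1}H_i^2)$.

On the upper sheet, $g_j^0-g_i^0\gtrsim r\operatorname{dist}(t,\partial Q_i)$. There the gradient of $g_j^h$ in $h_j$ is $O(r)$ for touching cubes, because the term $h_{j,d}$ cancels the vertical motion to leading order. The integrand is $O(rH_i)$ on a layer of width $O(H_i)$, and its integral is $O(r^mH_i^2)$.

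Combining these estimates with (15),

$$F(X+h)-F(X)\ge(c-C\eta-Cr)\,r^{m-1}\sum_i|h_i|^2.$$

Fix $\eta$ small in terms of $m$, which determines $L_0(m)$. For large $k$, the cloud $X$ is a strict local minimum. The upper sheet has mass $1/4$ and lies at distance at least $1-r$ from every particle, so $F(X)\ge(1-r)/4$. ∎
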